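# ESTIMATING THE FRACTION OF NONZERO MEANS IN MULTI-POINT NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the fraction $\varepsilon\asymp n^{-\beta}$, $0<\beta<1$, of nonzero means from $n$ independent observations of a unit-variance normal mixture. The nonzero means are at least $\sqrt{2r\ln n}$ with $r>\beta$, so that variable selection is possible, but they need not be equal. We show that the minimax relative quadratic risk is asymptotic to $1/(n\varepsilon)$ for all such $(\beta,r)$ if and only if the permitted number of distinct means is $o(\ln n)$. When this number is unrestricted, we identify the exact exponent of the minimax risk as the value of an extremal problem for subharmonic functions. The risk $1/(n\varepsilon)$ is then attainable above a critical curve lying strictly inside the selection region, and a power of $n$ is lost below it. All upper bounds are attained by one estimator. It uses a prescribed $o(\ln n)$ bound on the number of means as a tuning parameter and does not use $\beta$ or $r$.

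*Key words and phrases:* sparse normal mixture, unequal means, asymptotic efficiency, minimax exponent, selection region.

## §1. Introduction

This paper concerns the proportion of nonzero means in a sparse normal mixture whose nonzero means are large enough to be selected but may differ from one another. It continues the work of Wang and Stepanova (see [15]) and of Cai, Jin and Low (see [4]), whose bounds on the quadratic risk assume that all nonzero means coincide.

Let $G$ be a measure on $(0,\infty)$ of total mass $\varepsilon=\varepsilon(G)\in(0,1)$. We observe $X_i=m_i+\xi_i$, $1\le i\le n$, where all the $m_i$ and $\xi_i$ are independent, $\xi_i\sim N(0,1)$, and $m_i$ has law $(1-\varepsilon)\delta_0+G$. Thus

$$X_1,\dots,X_n\overset{\rm iid}{\sim}P_G:=(1-\varepsilon)N(0,1)+\int N(\theta,1)\,G(d\theta).\tag{1}$$

Put $\mu_n=\sqrt{2r\ln n}$. Let $\mathcal G_n(\beta,r,k)$ be the class of measures $G$ that are carried by $[\mu_n,\infty)$, have at most $k$ support points, and satisfy $n^{-\beta}/2\le\varepsilon(G)\le2n^{-\beta}$. For $k=\infty$ the support is an arbitrary closed subset of $[\mu_n,\infty)$. We work in the *selection region*

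$$\mathcal S=\{(\beta,r):0<\beta<1,\ r>\beta\},$$

where almost full variable selection is possible, whether or not the nonzero means are equal (see [2]).

For the two-point mixture $G=n^{-\beta}\delta_{\mu_n}$ with $\beta<r<4$, Theorem 1 of [15] provides an estimator $\widetilde\varepsilon_n$ such that

$$\mathbf E\left(\widetilde\varepsilon_n/\varepsilon-1\right)^2\le C(\beta,r)(\ln n)^2(\ln\ln n)\,n^{-1+\beta}.\tag{2}$$

Earlier, for $1/2<\beta\le r<1$, Theorems 4.1 and 4.2 of [4] gave an upper bound of order $(\ln n)^4n^{-1+\beta}$ and a minimax lower bound of order $n^{-1+\beta}$.

For unequal means, lower confidence limits for $\varepsilon$ were constructed in [1, 4, 11]. Cai and Jin (see [3]) found optimal rates under smoothness conditions on the distribution of the effects. Carpentier and Verzelen (see [5]) found, up to constant factors, the separation distances for testing the sparsity of a mean vector. These results do not decide whether the rate in (2) persists for unequal means, or what replaces it.

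We answer both questions in terms of the normalized risks

$$R_n(\widetilde\varepsilon_n;\beta,r,k)=\sup_{G\in\mathcal G_n(\beta,r,k)}n\varepsilon\,\mathbf E_G\left(\frac{\widetilde\varepsilon_n}{\varepsilon}-1\right)^2,\qquad R_n^*(\beta,r,k)=\inf_{\widetilde\varepsilon_n}R_n(\widetilde\varepsilon_n;\beta,r,k).$$

An oracle who is told the number $S_n$ of nonzero $m_i$ and reports $S_n/n$ has normalized risk tending to $1$.

Theorem 1 shows that this limit is attainable everywhere in $\mathcal S$ when $k=o(\ln n)$. So (2) holds without logarithmic factors, with the sharp constant $1$, and for a growing number of distinct means. The condition $k=o(\ln n)$ cannot be weakened. Theorem 2 treats $k/\ln n\to\infty$, including $k=\infty$. It gives the exact exponent of $R_n^*$ at every point of $\mathcal S$, and a curve $r=r^*(\beta)$ above which $R_n^*\to1$ and below which $R_n^*$ grows as a power of $n$.

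We use the following notation. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\overline\Phi=1-\Phi$. The density and cdf of $P_G$ are $f_G$ and $F_G$. The empirical measure and empirical cdf are $\mathbb P_n$ and $\mathbb F_n$. We write $s_+=\max(s,0)$, and a complex variable is $z=x+iy$. For a signed measure $\nu$, the symbols $\nu^\pm$, $|\nu|$ and $\|\nu\|$ denote its Jordan components, variation and total variation. Constants $C$ do not depend on $n$.

## §2. Estimation of $\varepsilon$ in the multi-point normal mixture model

**2.1. Preliminaries.** By (1), for every real $t$,

$$\varepsilon\,\Phi(t)=\Phi(t)-F_G(t)+\int\Phi(t-\theta)\,G(d\theta).\tag{3}$$

Dropping the integral and replacing $F_G$ by $\mathbb F_n$ gives Storey's estimator (see [13]). We shall keep the integral and evaluate it at a measure taken from a confidence set. Fitting mixtures inside a confidence band is an idea of [4], also used in [1, 15]. Here the fit supplies only the threshold and the correction term, which is why the width of the band does not enter the leading term of the risk.

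Let $\mathcal I_n$ consist of the intervals $(t,t']$ and $(t,\infty)$ with $t,t'\in n^{-1}\mathbb Z\cap[-\ln n,\ln n]$. Put $c_n=\sqrt{5n^{-1}\ln n}$ and

$$\mathbb A_n(G)=\left\{\left|\sqrt{\mathbb P_n(I)}-\sqrt{P_G(I)}\right|<c_n\ \text{ for all }I\in\mathcal I_n\right\}.$$

The Kullback–Leibler divergence between Bernoulli laws with parameters $u$ and $p$ is at least $(\sqrt u-\sqrt p)^2$. By Chernoff's bound, each of the $O(n^2\ln^2n)$ inequalities above therefore fails with probability at most $2e^{-nc_n^2}$. Hence

$$\sup_G\mathbf P_G\left(\mathbb A_n(G)^c\right)=o(n^{-2}).\tag{4}$$

We next define the exponent of the risk. For $(\beta,r)\in\mathcal S$ put $q=\sqrt\beta$, $a=\sqrt r$, $\lambda=(1-\beta)/2$, and

$$V(s)=\min\{s^2,\ \beta+(a-s)_+^2\},\qquad A(s)=s^2+\frac{\beta-V(s)}2,\qquad B(s)=\lambda+s^2-(a-s)_+^2.$$

Let $\mathcal V=\mathcal V(\beta,r)$ be the set of subharmonic functions $v$ on $\mathbb C$ such that

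$$v(x+iy)\le B(x)\ \text{ on }\mathbb C,\qquad v(s)\le A(s)\ \text{ on }\mathbb R.$$

In the proofs, the first constraint reflects the mass and support of $G$. The second reflects the statistical indistinguishability of two mixtures. Define

$$\gamma(\beta,r)=\sup_{v\in\mathcal V}\ \sup_{s\in\mathbb R}\ \{v(s)-s_+^2\},\qquad r^*(\beta)=\inf\{r>\beta:\gamma(\beta,r)=0\}.\tag{5}$$

**2.2. A family of estimators and bounds on the risk.** The family is indexed by a sequence of integers $k_n\ge1$. Let $\mathcal Q$ be the countable set of finitely supported measures on $(0,\infty)$ with rational atoms, rational weights and total mass in $(0,1)$. We fix an enumeration of $\mathcal Q$, so that all choices below are measurable.

**Algorithm for the construction of $\widehat\varepsilon_n$.**

1. Let $\mathcal C_n$ be the set of those $G\in\mathcal Q$ for which $\mathbb A_n(G)$ occurs. If $\mathcal C_n$ is empty, put $\widehat\varepsilon_n=0$ and stop.

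2. Find the largest integer $j\in[0,\ln n]$ such that some member of $\mathcal C_n$ is carried by $[j,\infty)$. Let $\widehat G_0$ be the first such member, and put
$$\widehat\tau=\left\lceil\sqrt{2\ln(1/\varepsilon(\widehat G_0))}\right\rceil.$$

3. If $\mathcal C_n$ contains a measure with at most $k_n$ atoms, all in $[\widehat\tau,\infty)$, let $\widehat G$ be the first one. Otherwise put $\widehat G=\widehat G_0$.

4. Let $\widehat\varepsilon_n$ be the point of $[0,1]$ nearest to
$$\check\varepsilon_n=\frac1{\Phi(\widehat\tau)}\left(\Phi(\widehat\tau)-\mathbb F_n(\widehat\tau)+\int\Phi(\widehat\tau-\theta)\,\widehat G(d\theta)\right).\tag{6}$$

**Theorem 1.** (a) *Let $k_n=o(\ln n)$. For every $(\beta,r)\in\mathcal S$,*

$$\lim_{n\to\infty}R_n(\widehat\varepsilon_n;\beta,r,k_n)=\lim_{n\to\infty}R_n^*(\beta,r,k_n)=1.$$

(b) *Let $0<\beta<1$, $0<\kappa\le(1-\beta)/4$ and $0<\sqrt r-\sqrt\beta\le\sqrt\kappa/5$. There is $c>0$ such that $R_n^*(\beta,r,k)\ge n^c$ for all large $n$ and all $k\ge\kappa\ln n$.*

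*Consequently, $R_n^*(\beta,r,k_n)\to1$ at every point of $\mathcal S$ if and only if $k_n=o(\ln n)$.*

The next theorem concerns the same estimator when the number of means is not bounded by $k_n$.

**Theorem 2.** *Let $\widehat\varepsilon_n$ be constructed with any $k_n=o(\ln n)$. Let $l_n/\ln n\to\infty$, the value $l_n=\infty$ being allowed. For every $(\beta,r)\in\mathcal S$,*

$$R_n(\widehat\varepsilon_n;\beta,r,l_n)=n^{2\gamma(\beta,r)+o(1)},\qquad R_n^*(\beta,r,l_n)=n^{2\gamma(\beta,r)+o(1)}.\tag{7}$$

*If $r>r^*(\beta)$, both risks tend to $1$. If $\beta<r<r^*(\beta)$, then $\gamma(\beta,r)>0$. Moreover,*

$$\frac{\sqrt{1-\beta}}{10}\le\sqrt{r^*(\beta)}-\sqrt\beta<\sqrt{\frac{1-\beta}2}.\tag{8}$$

**2.3. Discussion.** For two-point mixtures, Theorem 1(a) improves (2) by a factor of order $(\ln n)^2\ln\ln n$. For arbitrary means, Theorem 2 divides $\mathcal S$ into two parts. Above the curve $r^*$, unequal means cost nothing asymptotically. Below it, no estimator satisfies a bound of the form (2), whatever the power of the logarithm. Estimation remains consistent there, since by Lemma 2(a) below the relative quadratic risk is at most $n^{-2(\sqrt r-\sqrt\beta)^2+o(1)}$.

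The strict inequality in (8) shows that the correction in (6) is useful even when $G$ is unrestricted. For a two-point mixture and $t\sim\sqrt{2\beta\ln n}$, the integral in (3) equals $n^{-\beta-(a-q)^2+o(1)}$. This exceeds $\sqrt{\varepsilon/n}$ by a power of $n$ whenever $a-q<\sqrt\lambda$. By (8), the corrected estimator is efficient in part of this range.

We do not have closed forms for $\gamma$ and $r^*$. We do not determine the exponent for general $k\asymp\ln n$, or the factor $n^{o(1)}$ in (7) for $r\le r^*(\beta)$. The results are asymptotic, and step 3 is a nonconvex search whose computational cost is not studied here.

Several ideas in the proofs come from earlier work. The link between the risk for a linear functional and a two-point modulus is due to Donoho and Liu (see [6]). Polyanskiy and Wu (see [12]) bounded such moduli in mixture models by complex analysis. The difference operator in Lemma 3 follows the idea of Turán's method for exponential sums (see [14]). The lower bound uses the standard Hörmander–Bombieri construction of entire functions (see [10]) and discretization by moment matching (see [7]).

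## §3. Proofs of Theorems 1 and 2

Fix $(\beta,r)\in\mathcal S$ and put

$$L=\ln n,\qquad T=\sqrt{2L},\qquad\sigma=n^{-(1+\beta)/2},\qquad b=\frac{\beta+r}{2a}\in(q,a),\qquad\ell(s)=2as-a^2.$$

The following facts are immediate from the definitions and will be used without comment.

- $V(s)=s^2$ for $s\le b$, and $\beta\le V(s)\le b^2$ for $s\ge q$.
- $A$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$.
- $A(s)>s_+^2$ for $s<q$. Also $A(s)\le s^2$ for $s\ge q$, with equality for $s\ge a$.
- $\ell\le A$ and $B(s)=\ell(s)+\lambda+(s-a)_+^2$.
- $\sigma n^\lambda=n^{-\beta}$ and $\sigma n^{A(s)-s^2}=n^{-(1+V(s))/2}$.

For a finite signed measure $\nu$ on $(0,\infty)$, define the entire functions

$$M_\nu(z)=\int e^{\theta z-\theta^2/2}\,\nu(d\theta),\qquad g_\nu(z)=\sigma^{-1}M_\nu'(Tz).$$

A unit mass at $\theta=Tt$ contributes $\sigma^{-1}Tt\,n^{2tz-t^2}$ to $g_\nu(z)$. If $\nu=G'-G$, then

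$$h:=f_{G'}-f_G=\varphi\cdot(M_\nu-\nu(\mathbb R)).\tag{9}$$

By Fubini's theorem, for $-\infty<t\le\infty$,

$$\int\Phi(t-\theta)\,\nu(d\theta)=\int_{-\infty}^t\varphi M_\nu=\int_{-\infty}^tM_\nu'(x)\,(\Phi(t)-\Phi(x))\,dx.\tag{10}$$

In particular,

$$\nu(\mathbb R)=T\sigma\int g_\nu(s)\,\overline\Phi(Ts)\,ds.\tag{11}$$

### 3.1. The extremal problem

**Lemma 1.** *Let each $v_n$ be subharmonic on $\mathbb C$ or identically $-\infty$. Suppose that $v_n(z)\le B(x)+o(1)$ locally uniformly on $\mathbb C$, and $v_n\le A+o(1)$ locally uniformly on $\mathbb R$. Then there are $v\in\mathcal V$ and a subsequence along which, for every compact interval $J\subset\mathbb R$,*

$$\limsup\ \sup_{s\in J}\{v_n(s)-s_+^2\}\le\sup_{s\in J}\{v(s)-s_+^2\}.$$

*Proof.* We use Theorem 4.1.9 of [9]. It states that a sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. In the latter case $\limsup\sup_J(v_n-f)\le\sup_J(v-f)$ for every compact $J$ and continuous $f$.

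In the former case take $v(z)=\ell(x)$. In the latter case it remains to check that $v\in\mathcal V$. We have $v\le B$ almost everywhere, hence everywhere by the sub-mean value inequality.

Fix $s\in\mathbb R$ and $\eta>0$. Take a disc centred at $s$ on whose real diameter $v_n\le A(s)+\eta$ for large $n$. In each of the two half-discs, the maximum principle gives $v_n\le A(s)+\eta+C\omega$, where $\omega$ is the harmonic measure of the semicircle. The same bound holds for $v$ almost everywhere. Since $\omega(z)\to0$ as $z\to s$, averaging over small discs gives $v(s)\le A(s)+\eta$. □

**Lemma 2.** (a) *The function $\gamma$ is nonincreasing in $r$, and $0\le\gamma\le(\lambda-(a-q)^2)_+$.*

(b) *Let $v$ be subharmonic, with $v\le B$ on $\mathbb C$, $v\le A$ on $[q,\infty)$, and $v(s)>s_+^2$ for some real $s$. Then there are $c\ge0$ and $s_0\in\mathbb R$ such that $v-c\in\mathcal V$ and $v(s_0)-c>(s_0)_+^2$. In particular, $\gamma>0$.*

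(c) *If $r>r^*(\beta)$, then every $v\in\mathcal V$ satisfies $v(s)<s_+^2$ for all $s\le q$.*

*Proof.* (a) Both $A$ and $B$ are nonincreasing in $a$. The function $\ell(x)$ belongs to $\mathcal V$ and $\ell(a)=a^2$, so $\gamma\ge0$. For the upper bound, use $A(s)\le s^2$ when $s\ge q$, and $B(s)-s_+^2\le\lambda-(a-q)^2$ when $s\le q$.

(b) Put $c=(\sup_{\mathbb R}(v-A))_+$. If $c=0$, there is nothing to prove. The function $v-A$ is upper semicontinuous, is nonpositive on $[q,\infty)$, and tends to $-\infty$ at $-\infty$. So if $c>0$, its supremum is attained at some $s_0<q$. Then $v(s_0)-c=A(s_0)>(s_0)_+^2$.

(c) We indicate the dependence on $a$ by a subscript. Suppose that $v\in\mathcal V$ and $v(s_0)\ge(s_0)_+^2$ for some $s_0\le q$. Choose $d>0$ with $a-2d>\sqrt{r^*(\beta)}\ge q$, and put

$$\widetilde v(z)=v(z+d)-2dx-d^2+2d(q-x).$$

Then $\widetilde v(z)\le B_{a-d}(x)+2d(q-x)\le B_{a-2d}(x)$. The last inequality is clear for $x\ge q$. For $x\le q$ it follows from $B_{a-2d}(x)-B_{a-d}(x)=d(2a-3d-2x)$.

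For $s\ge q$ we have $V_a(s+d)\ge V_{a-2d}(s)$, whence $\widetilde v(s)\le A_{a-2d}(s)$. Finally, at $s_1=s_0-d<q$,

$$\widetilde v(s_1)>(s_0)_+^2-s_0^2+s_1^2\ge(s_1)_+^2.$$

By (b), $\gamma(\beta,(a-2d)^2)>0$. This contradicts (a) and the definition of $r^*$. □

By Lemma 2(a), $\gamma>0$ for $\beta<r<r^*(\beta)$ and $\gamma=0$ for $r>r^*(\beta)$.

*Proof of (8).* The subharmonic function $u(z)=\ln|3-2e^z|-1/3$ has the following properties.

- $u(z)\le\ln5+x_+\le2+x_+^2$ on $\mathbb C$.
- $u\le0$ on $[-1/5,\ln2]$, because $3-2e^{-1/5}<1.37<e^{1/3}$.
- $u(s)\le2s-1\le s^2$ for $s\ge\ln2$, because $2e^s-3\le e^{2s}/3$.
- $u(-2/5)>1/6>(2/5)^2$, because $3-2e^{-2/5}>1.65>e^{1/2}$.

Let $0<\kappa\le\lambda/2$ and $0<a-q\le\sqrt\kappa/5$, and put

$$v(z)=\ell(x)+\kappa\,u\left((z-a)/\sqrt\kappa\right).\tag{12}$$

The first property gives $v\le B$. The next two give $v\le A$ on $[q,\infty)$. The last gives $v(s)>s^2$ at $s=a-2\sqrt\kappa/5$. Thus Lemma 2(b) applies, and $\gamma>0$. The choice $\kappa=\lambda/2$ proves the left inequality in (8).

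By Lemma 2(a), $\sqrt{r^*}\le q+\sqrt\lambda$. Suppose that equality holds, and take $a=q+\sqrt\lambda$ and $a_j\uparrow a$. There are $v_j\in\mathcal V(\beta,a_j^2)$ and real $s_j<q$ with $v_j(s_j)>(s_j)_+^2$. For large $j$ we have $s_j>0$, since $B_{a_j}\le\lambda-a_j^2<0$ on $(-\infty,0]$.

Lemma 1 now gives $v\in\mathcal V(\beta,a^2)$ with $\max_{[0,q]}(v(s)-s^2)\ge0$. As $B(s)\le s^2$ on $[0,q]$, we have $v=B$ at a point of this interval. The function $B(x)$ is harmonic in the half-plane $x<a$, so $v=B$ there by the maximum principle. This contradicts $v\le A$ at real points near $a$, because $A(a)<B(a)$. □

### 3.2. Upper bounds

The following deterministic lemma controls the error of the correction term in (6).

**Lemma 3.** *Let $a\le1+\sqrt{1-\beta}$, $k_n=o(L)$ and $\tau=\tau_n\sim qT$. Let $G=G_n\in\mathcal G_n(\beta,r,\infty)$. Let $G'=G_n'$ have mass $O(n^{-\beta})$, be carried by $[\tau,\infty)$, and have at most $k_n$ support points below $\mu_n-1$. Suppose that*

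$$\left|\sqrt{P_{G'}(I)}-\sqrt{P_G(I)}\right|\le2c_n,\qquad I\in\mathcal I_n.\tag{13}$$

*Put $\nu=G'-G$ and $\rho_n=\int\Phi(\tau-\theta)\,\nu(d\theta)$. Then $|\rho_n|\le\sigma n^{\gamma+o(1)}$. Moreover, $\rho_n=o(\sigma)$ in each of the following cases:*

(i) *$G$ and $G'$ each have at most $k_n$ support points;*

(ii) *$r>r^*(\beta)$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold. Write $g=g_\nu$. The assumption on $a$ implies $b\le1$, so $V\le1$ on $[0,\infty)$.

*Step 1: a bound on the real line.* We show that, locally uniformly in $s\in\mathbb R$,

$$|g(s)|\le n^{A(s)+o(1)}.\tag{14}$$

Let $j=\lfloor Ts\rfloor$ and $J=[j,j+1]$, and let $h$ be as in (9). On $J$ we have $f_G\le n^{-V(s)+o(1)}$. We claim that

$$P_{G'}(J)\le n^{-V(s)+o(1)},\qquad\sup_J|h|\le n^{(1-V(s))/2+o(1)}.$$

If $s\le q$, then $\beta+(q-s)^2\ge s^2=V(s)$. Hence $f_{G'}\le n^{-V(s)+o(1)}$ on $J$, which gives both bounds. If $s>q$, then $V(s)\le1$, so the first bound follows from (13) and the second from $|h|\le1$.

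Put $D(x)=\int_j^xh$. At the points of $n^{-1}\mathbb Z\cap J$, inequality (13) gives

$$|D|\le2c_n\left(\sqrt{P_G(J)}+\sqrt{P_{G'}(J)}\right).$$

Between adjacent grid points, $D$ changes by at most $n^{-1}\sup_J|h|$. Thus, in the supremum norm on $J$, we have $\|D\|\le n^{-(1+V(s))/2+o(1)}$.

For each fixed $p\ge3$, the derivative $D^{(p)}$ is bounded by $2\sup|\varphi^{(p-1)}|$. The Landau–Kolmogorov inequality on a unit interval reads

$$\|D^{(k)}\|\le C_p\left(\|D\|+\|D\|^{1-k/p}\|D^{(p)}\|^{k/p}\right),\qquad 0<k<p.$$

We apply it with $k=1,2$ and arbitrarily large $p$, and obtain $|h|+|h'|\le n^{-(1+V(s))/2+o(1)}$ on $J$. By (9), $M_\nu'(x)=(h'(x)+xh(x))/\varphi(x)$, and (14) follows.

*Step 2: removing $o(L)$ atoms.* Let $N=2k_n$. In case (i), let $\theta_1,\dots,\theta_N$ list all support points of $G$ and $G'$. Otherwise let them list the support points of $G'$ below $\mu_n-1$. In either case pad the list with copies of $\tau$. For large $n$ all $\theta_j\ge\tau$. Define

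$$(\Delta f)(z)=f(z+T^{-2}),\qquad Q=\prod_{j=1}^N\left(1-e^{-\theta_j/T}\Delta\right).$$

The operator $Q$ annihilates each function $e^{\theta_jTz}$. The absolute values of its coefficients sum to at most $2^N=n^{o(1)}$, and it involves shifts of size at most $N/T^2=o(1)$. By (14), $|Qg|\le n^{A+o(1)}$ locally uniformly on $\mathbb R$.

Also $Qg=Qg_{\nu_1}$, where $\nu_1$ is the restriction of $\nu$ to $[\mu_n-1,\infty)$. Locally uniformly on $\mathbb C$,

$$|g_{\nu_1}(z)|\le C\sigma^{-1}n^{-\beta}\sup_{t\ge a-1/T}Tt\,n^{x^2-(t-x)^2}\le n^{B(x)+o(1)}.$$

So Lemma 1 applies to $v_n=\log_n|Qg|$. Pass to the subsequence that it provides, and let $v\in\mathcal V$ be the corresponding function. In case (i) we have $Qg\equiv0$, and we put $v\equiv-\infty$ instead.

*Step 3: inverting $Q$.* Fix $q_1\in(q,\min(b,2q))$ and $K=1/q$. Let $g_0$ equal $g$ on $(-\infty,q_1]$ and $0$ on $(q_1,\infty)$. Write

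$$\prod_{j=1}^N(1-e^{-\theta_j/T}\zeta)^{-1}=\sum_{k\ge0}e_k\zeta^k,\qquad0\le e_k\le\binom{k+N}Ne^{-k\tau/T}.$$

Since $g_0$ vanishes to the right of $q_1$, we have the finite expansion

$$g_0(s)=\sum_{k\ge0}e_k\,(Qg_0)(s+kT^{-2}).$$

For $s\in[-K,q_1]$, only indices $k\le CL$ contribute. For these indices $\binom{k+N}N\le(e(CL+N)/N)^N=n^{o(1)}$, because $N=o(L)$. With $t=s+kT^{-2}$ we also have $e^{-k\tau/T}=n^{-2q(t-s)+o(1)}$. Furthermore,

$$t_+^2-s_+^2-2q(t-s)=2\int_s^t(x_+-q)\,dx\le(t-q)_+^2,\qquad s\le t.$$

Consequently,

$$\Gamma_n:=\sup_{-K\le s\le q_1}\{\log_n|g(s)|-s_+^2\}\le\sup_{-K\le t\le q_1}\{\log_n|Qg_0(t)|-t_+^2+(t-q)_+^2\}+o(1).$$

Let $0\le\eta<q_1-q$. For $t\le q+\eta$ and large $n$ we have $Qg_0(t)=Qg(t)$. For $q+\eta\le t\le q_1$, inequality (14) gives $|Qg_0(t)|\le n^{A(t)+o(1)}$, and

$$A(t)-t^2+(t-q)^2=-\tfrac12(t-q)(3q-t)\le-q\eta/2.$$

It follows that

$$\limsup\Gamma_n\le\max\left\{\sup_{-K\le t\le q+\eta}(v(t)-t_+^2)+\eta^2,\ -q\eta/2\right\}.\tag{15}$$

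Taking $\eta=0$ gives $\limsup\Gamma_n\le\gamma$. In cases (i) and (ii), the right side of (15) is negative for small $\eta>0$. In case (i) this is obvious. In case (ii) it follows from Lemma 2(c) and the upper semicontinuity of $v$.

*Step 4: conclusion.* For large $n$ we have $\tau\le q_1T$. Using (10) and $\overline\Phi(Ts)\le n^{-s_+^2}$, we get

$$|\rho_n|\le\int_{-\infty}^{\tau}|M_\nu'|\,\overline\Phi\le CT\sigma n^{\Gamma_n}+\|\nu\|e^{-\tau KT}.$$

The last term is at most $n^{-2+o(1)}=o(\sigma)$. All the assertions follow. □

*Proof of the upper bounds in Theorems 1 and 2.* Put $r_0=(1+\sqrt{1-\beta})^2$. By (8), $r_0>r^*(\beta)$. For $r>r_0$, each class $\mathcal G_n(\beta,r,k)$ lies in $\mathcal G_n(\beta,r_0,\infty)$. We may therefore assume that $r\le r_0$. All estimates below are uniform in $G$.

Suppose that $\mathbb A_n=\mathbb A_n(G)$ occurs. The measure $G$ is a weak limit of members of $\mathcal Q$ that are carried by $[\mu_n,\infty)$ and have no more support points than $G$. Since $\mathbb A_n$ is defined by finitely many strict inequalities, one of these members belongs to $\mathcal C_n$. Hence, for large $n$, the measure $\widehat G_0$ is carried by $[j_0,\infty)$, where $j_0=\lfloor\mu_n\rfloor$. Every $G'\in\mathcal C_n$ satisfies (13).

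If a measure $G'$ is carried by $[t,\infty)$, then

$$\varepsilon(G')/2\le P_{G'}((t,\infty))\le\varepsilon(G')+\overline\Phi(t).\tag{16}$$

Apply (16) with $t=j_0$ to $G$ and $\widehat G_0$. Both $\overline\Phi(j_0)$ and $c_n^2$ are $o(n^{-\beta})$, so (13) yields $n^{-\beta}/5\le\varepsilon(\widehat G_0)\le5n^{-\beta}$. Thus $\widehat\tau$ lies in the nonrandom set

$$\mathcal T_n=\mathbb Z\cap\left[\sqrt{2\ln(n^\beta/5)},\ \sqrt{2\ln(5n^\beta)}+1\right].$$

For large $n$ this set has at most two elements. For $t\in\mathcal T_n$,

$$t\sim qT,\qquad\overline\Phi(t)\le5n^{-\beta}/t=o(\varepsilon),\qquad\Phi(t-\mu_n)=o(1).\tag{17}$$

In particular $\widehat\tau<j_0$. So in both alternatives of step 3, $\widehat G$ is carried by $[\widehat\tau,\infty)$ and has at most $k_n$ atoms below $\mu_n-1$. By (13) and (16) with $t=\widehat\tau$, its mass is $O(n^{-\beta})$. If $G$ has at most $k_n$ atoms, the first alternative applies, and $\widehat G$ also has at most $k_n$ atoms.

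Lemma 3 holds for arbitrary sequences, and hence uniformly. Therefore on $\mathbb A_n$ the quantity $\rho=\int\Phi(\widehat\tau-\theta)\,(\widehat G-G)(d\theta)$ satisfies $|\rho|\le\overline\rho_n$ for a nonrandom $\overline\rho_n\le\sigma n^{\gamma+o(1)}$. We may take $\overline\rho_n=o(\sigma)$ on the class $\mathcal G_n(\beta,r,k_n)$, and also on $\mathcal G_n(\beta,r,\infty)$ if $r>r^*(\beta)$.

Let $W(t)$ be the centred average of the variables $\mathbb I(X_i>t)-\mathbb I(m_i\ne0)$. By (3) and (6), on $\mathbb A_n$,

$$\Phi(\widehat\tau)(\check\varepsilon_n-\varepsilon)=F_G(\widehat\tau)-\mathbb F_n(\widehat\tau)+\rho=(S_n/n-\varepsilon)+W(\widehat\tau)+\rho.\tag{18}$$

By (17),

$$\mathbf E_G\left[W(\widehat\tau)^2\,\mathbb I(\mathbb A_n)\right]\le\sum_{t\in\mathcal T_n}\frac{\overline\Phi(t)+\varepsilon\Phi(t-\mu_n)}n=o(\varepsilon/n).$$

Also $\mathbf E_G(S_n/n-\varepsilon)^2\le\varepsilon/n$, and $|\widehat\varepsilon_n-\varepsilon|\le1$ outside $\mathbb A_n$. From (4), (18) and Minkowski's inequality,

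$$\left(\mathbf E_G(\widehat\varepsilon_n-\varepsilon)^2\right)^{1/2}\le(1+o(1))\left(\sqrt{\varepsilon/n}+\overline\rho_n\right).$$

Since $\varepsilon/n\asymp\sigma^2$, all the upper bounds follow. □

### 3.3. Lower bounds

We first show that $\liminf R_n^*(\beta,r,1)\ge1$. In the family $G=\varepsilon\delta_{\mu_n}$, the Fisher information about $\varepsilon$ in one observation is at most $1/(\varepsilon(1-\varepsilon))$. The van Trees inequality (see [8]) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the average sample information and the information of the prior.

Fix $\eta\in(0,1)$ and take a squared-cosine prior on $[n^{-\beta},(1+\eta)n^{-\beta}]$ that vanishes at the endpoints. The Bayes risk is at least

$$\left((1+o(1))n^{1+\beta}+C\eta^{-2}n^{2\beta}\right)^{-1}\sim\sigma^2.$$

Thus $\liminf R_n^*(\beta,r,1)\ge1/(1+\eta)$, and we let $\eta\to0$. Since $R_n^*$ is nondecreasing in $k$, this completes the proof of Theorem 1(a) and of the assertion of Theorem 2 for $r>r^*(\beta)$.

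The remaining lower bounds rest on the following lemma.

**Lemma 4.** *Fix $\eta\in(0,1/2)$ and $K\ge a+3$. Let $\nu=\nu_n$ be signed measures on $[\mu_n,\infty)$ such that*

$$\|\nu\|=o(n^{-\beta}),\qquad|\nu|\big(((K-2)T,\infty)\big)=O(n^{-2}),$$

*and $|g_\nu(s)|\le n^{A(s)-\eta+o(1)}$ uniformly for $|s|\le K$. Let $N_\nu\le\infty$ be the larger of the numbers of support points of $\nu^+$ and $\nu^-$. Then, for large $n$,*

$$R_n^*(\beta,r,k)\ge\frac{\nu(\mathbb R)^2}{9\sigma^2}\qquad\text{whenever }k\ge\min\{N_\nu+KT+1,\ 90K^2L\}.$$

*Proof.* Let $U$ spread the mass $n^{-\beta}$ equally over the points $\mu_n+j$, $0\le j\le\lfloor KT\rfloor$. Put $G^\pm=U+\nu^\pm$. For large $n$ these measures belong to $\mathcal G_n(\beta,r,\infty)$ and have at most $N_\nu+KT+1$ support points. Their masses differ by $\delta:=\nu(\mathbb R)$. The null component and $U$ ensure that

$$f_{G^\pm}(Ts)\ge n^{-V(s)+o(1)},\qquad|s|\le K.\tag{19}$$

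Write $M=M_\nu$ and $h=f_{G^+}-f_{G^-}=\varphi\cdot(M-\delta)$. Since $\overline\Phi(2T)\le n^{-2}$, the tail condition on $\nu$ gives

$$\int_{|x|>KT}\varphi\cdot(|M|+|M(0)|+|\delta|)=O(n^{-2}).\tag{20}$$

Integrating the bound on $g_\nu$ and using the monotonicity of $A$ on each half-line, we get

$$|M(Ts)-M(0)|\le\sigma n^{A(s)-\eta+o(1)},\qquad|s|\le K.$$

Now $\delta=\int\varphi M$ and $A(s)-s^2\le A(0)$. Together with (20), this gives $|\delta-M(0)|\le\sigma n^{A(0)-\eta+o(1)}$. As $A(0)\le A(s)$, we conclude that

$$|h(Ts)|\le\sigma n^{A(s)-s^2-\eta+o(1)}=n^{-(1+V(s))/2-\eta+o(1)},\qquad|s|\le K.$$

By (19) and (20),

$$\int\left(\sqrt{f_{G^+}}-\sqrt{f_{G^-}}\right)^2\le\int_{|x|\le KT}\frac{h^2}{f_{G^-}}+\int_{|x|>KT}|h|=o(1/n).$$

So the total variation distance between the laws of the two samples tends to zero. By Le Cam's two-point inequality, every estimator has mean squared error at least $(1-o(1))\delta^2/4$ at one of $G^\pm$. Since $n/\varepsilon\ge1/(2\sigma^2)$, the lemma follows for $k\ge N_\nu+KT+1$.

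For $k\ge90K^2L$ we discretize $G^\pm$. First move the mass beyond $2KT$, which is $O(n^{-2})$, to the point $2KT$. Let $N=\lceil32eK^2L\rceil$. By Carathéodory's theorem, each resulting measure has the same moments of orders $0,\dots,N$ as some measure on $[\mu_n,2KT]$ with at most $N+1$ atoms.

Expand $\varphi(x-\theta)=\varphi(x)\sum_j\theta^jH_j(x)/j!$ in Hermite polynomials, for which $\int\varphi|H_j|\le\sqrt{j!}$. The moment-matching replacement then changes the mixture density in $L^1$ by at most

$$2\sum_{j>N}\frac{(2KT)^j}{\sqrt{j!}}\le2\sum_{j>N}\left(\frac{8eK^2L}j\right)^{j/2}\le2^{1-N}=O(n^{-2}).$$

The masses are unchanged, and the laws of the samples change by $O(1/n)$ in total variation. The same two-point bound therefore applies. □

*Proof of Theorem 1(b).* Let $v$ be the function (12). By Lemma 2(b), there are $c\ge0$, $s_0\in\mathbb R$ and $\eta\in(0,1/2)$ such that $v-c\in\mathcal V$ and $v(s_0)-c>(s_0)_+^2+2\eta$. Let $N$ be the least even integer with $N\ge\kappa L$, and put

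$$g(z)=n^{2az-a^2-\kappa/3-c-\eta}\left(3-2e^{(z-a)/\sqrt\kappa}\right)^N.$$

Then $g\ge0$ on $\mathbb R$, and $|g(z)|\le Cn^{v(z)-c-\eta}$ when $x$ is bounded.

By the binomial formula, $g=g_\nu$ for a measure $\nu$ with weights $\nu_0,\dots,\nu_N$ of alternating signs at the points $Tt_j$, where $t_j=a+j/(2L\sqrt\kappa)$. For large $n$ all $t_j$ lie in $[a,a+1]$. On the line $x=t_j$, the function $g$ is a trigonometric sum in $y$, and each of its coefficients is bounded by the supremum of its modulus. Hence

$$\sigma^{-1}|\nu_j|\,Tt_j\,n^{t_j^2}\le Cn^{B(t_j)-\eta}=Cn^{\lambda+t_j^2-\eta}.$$

It follows that $\|\nu\|\le CLn^{-\beta-\eta}$. Thus Lemma 4 applies with $K=a+3$ and $N_\nu\le\kappa L/2+2$. For large $n$ we have $N_\nu+KT+1\le\kappa L$.

Finally, $v$ is finite and continuous at $s_0$, and $g=n^{v-c-\eta+o(1)}$ near that point. By (11), $\nu(\mathbb R)\ge\sigma n^\eta$ for large $n$. Therefore $R_n^*(\beta,r,k)\ge n^{2\eta}/9$ for all $k\ge\kappa L$. □

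*Proof of the lower bound in (7).* Take $v\in\mathcal V$, a real $s_0$ with $v(s_0)>-\infty$, and $\eta\in(0,1/2)$. Choose $K\ge\max(a+3,|s_0|+1)$ with $\eta(K-2-a)^2\ge3$.

*Step 1: regularization.* Put $v_1(z)=(1-\eta)v(z)+\eta\ell(x)$. This function belongs to $\mathcal V$ and satisfies

$$v_1(z)\le\widetilde B(x):=B(x)-\eta(x-a)_+^2.$$

Let $w(z)$ be the average of $v_1$ over a disc of small fixed radius centred at $z$. Then $w$ is continuous and subharmonic, and $w\ge v_1$. The derivative of $\widetilde B$ is Lipschitz and $v_1$ is upper semicontinuous. So the radius can be chosen to ensure that

$$w\le\widetilde B+\eta\ \text{ on }\mathbb C,\qquad w\le A+\eta\ \text{ on }[-K,K].\tag{21}$$

*Step 2: an entire function.* We use Theorem 4.4.2 of [10] in one variable. It states that if $\phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\phi}<\infty$, then $\partial u/\partial\bar z=f$ has a solution with

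$$\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\phi}.$$

Let $\chi$ be a smooth function that equals $1$ near $s_0$ and is supported in a disc centred at $s_0$ on which $|w-w(s_0)|\le\eta$. Apply the theorem with $f=\partial\chi/\partial\bar z$ and $\phi=Lw+2\ln|z-s_0|$. The solution $u$ is holomorphic near $s_0$. It vanishes at $s_0$, because $|z-s_0|^{-2}$ is not locally integrable. Hence $\psi=\chi-u$ is entire, $\psi(s_0)=1$, and

$$\int|\psi|^2n^{-w}(1+|z|)^{-6}\le Cn^{\eta-w(s_0)}.$$

Let $w^*(z)$ be the maximum of $w$ on the disc of radius $1/(L(1+|z|))$ centred at $z$. The sub-mean value inequality for $|\psi|^2$ on this disc gives

$$|\psi(z)|^2\le CL^2(1+|z|)^8\,n^{w^*(z)-w(s_0)+\eta}.\tag{22}$$

In particular, $|\psi|\le CLn^\eta$ in a fixed neighbourhood of $s_0$. By Cauchy's estimate for $\psi'$, for large $n$,

$$|\psi(s)|\ge1/2\qquad\text{when }|s-s_0|\le n^{-2\eta}.\tag{23}$$

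Define the entire function

$$g(z)=n^{w(s_0)-4\eta}\,\psi(z)\,\overline{\psi(\bar z)}\left(\frac{e^z-1}z\right)^{10}.$$

It is nonnegative on $\mathbb R$. By (21) and $|\widetilde B'(x)|\le C(1+|x|)$, we have $w^*(z)\le\widetilde B(x)+\eta+C/L$ on $\mathbb C$. By (21) and the continuity of $w$, we have $w^*\le A+\eta+o(1)$ on $[-K,K]$. Also $|(e^z-1)/z|\le Ce^{x_+}/(1+|z|)$. Hence (22) gives, for large $n$,

$$|g(z)|\le\frac{n^{\widetilde B(x)-\eta}e^{10x_+}}{(1+|z|)^2}\ \text{ on }\mathbb C,\qquad g(s)\le n^{A(s)-\eta}\ \text{ on }[-K,K].\tag{24}$$

*Step 3: a signed measure.* For real $t$ put

$$p(t)=\frac L\pi\int_{\mathbb R}g(x+iy)\,n^{-2t(x+iy)}\,dy.$$

By (24) and Cauchy's theorem, $p(t)$ does not depend on $x$. It is real, because $g(\bar z)=\overline{g(z)}$. For every $x$,

$$|p(t)|\le L\,n^{\widetilde B(x)-2tx-\eta}e^{10x_+}.$$

Letting $x\to-\infty$ shows that $p(t)=0$ for $t<a$. For $t\ge a$, the choice $x=t$ gives

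$$\sigma n^{t^2}|p(t)|\le L\,n^{-\beta-\eta-\eta(t-a)^2}e^{10t}.\tag{25}$$

By Fourier inversion, $g(z)=\int_a^\infty p(t)\,n^{2tz}\,dt$. So $g=g_\nu$, where $\nu$ is the image under $t\mapsto Tt$ of the measure $\sigma(Tt)^{-1}n^{t^2}p(t)\,dt$ on $[a,\infty)$. By (24), (25) and the choice of $K$, this measure satisfies the assumptions of Lemma 4.

*Step 4: conclusion.* By (11), (23) and the nonnegativity of $g$,

$$\nu(\mathbb R)\ge\sigma\,n^{w(s_0)-(s_0)_+^2-6\eta+o(1)}.$$

For large $n$ we have $l_n\ge90K^2L$. Lemma 4 and the inequality $w\ge v_1$ therefore yield

$$\liminf_{n\to\infty}\frac{\ln R_n^*(\beta,r,l_n)}{2\ln n}\ge(1-\eta)v(s_0)+\eta\ell(s_0)-(s_0)_+^2-6\eta.$$

Let $\eta\to0$, and then take the supremum over $v$ and $s_0$. The right side becomes $\gamma(\beta,r)$. This completes the proofs of both theorems. □

**Remark 1.** In the setting of Theorem 1(a), and in that of Theorem 2 with $r>r^*(\beta)$, relation (18) gives $\mathbf E_G(\widehat\varepsilon_n-S_n/n)^2=o(\varepsilon/n)$ uniformly over the class. Since $S_n$ is binomial,

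$$\sqrt{n/\varepsilon}\,(\widehat\varepsilon_n-\varepsilon)\xrightarrow{d}N(0,1).$$

If $\varepsilon=n^{-\beta}$, the delta method shows that $\widehat\beta_n=\ln(1/\widehat\varepsilon_n)/\ln n$ satisfies $n^{(1-\beta)/2}(\ln n)(\widehat\beta_n-\beta)\xrightarrow{d}N(0,1)$.

**Remark 2.** The upper bounds also hold for a nonrandom vector $(m_1,\dots,m_n)$, provided that $G=n^{-1}\sum_{i:\,m_i\ne0}\delta_{m_i}$ belongs to the relevant class. Indeed, Chernoff's bound and the variance bound for $W(t)$ remain valid for independent, non-identically distributed observations. Now $S_n/n=\varepsilon$ in (18). Hence, in the two settings of Remark 1, the number of nonzero means is estimated with $\mathbf E(n\widehat\varepsilon_n-S_n)^2=o(S_n)$.
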